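\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ure}{\mathcal{U}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\bstau}{\boldsymbol{\tau}}
\newcommand{\htaur}{\boldsymbol{\hat\tau_r}}
\newcommand{\htauo}{\boldsymbol{\hat\tau_o}}
\newcommand{\bskap}{\boldsymbol{\kappa}}
\newcommand{\kmix}{\boldsymbol{\kappa}_{\mathrm{mix}}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sharp Minimax Regret for Combining Observational and Experimental Datasets Using Shrinkage Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

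\begin{document}

\maketitle
\tableofcontents

\section{Introduction}

A randomized trial gives unbiased but noisy estimates of the treatment effects in $K$ strata. An observational study often gives more precise estimates, whose bias is unknown. A weighted average improves on the trial, but the best weight depends on that bias and has to be learned from the data.

\citet{rbob} choose the weight by minimizing an unbiased risk estimate. Their main theorem (Theorem 2 there) says that, under moment conditions on the biases and variances, their estimator $\bskap_{1+}$ asymptotically matches the risk of the best common shrinkage factor as $K\to\infty$. Their Theorem 3 is the analogue for variance-weighted factors. Call the excess risk over the best fixed factor the \emph{regret}. These theorems say that the regret is at most $o(1)$. They leave open how small it can be made, and by which estimator.

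This paper answers both questions, including the leading constant. To state the answer for a common factor, let $s_k$ be the loss weight of stratum $k$ times its trial variance. Let $r_1,\dots,r_{K-1}$ be the positive roots of $\sum_k s_k/(s_k^2-r^2)=0$, with ties among the $s_k$ resolved by continuity, and put
\[
m=\frac{\sum_k s_k^2}{\sum_k s_k},\qquad \Delta=2\Big(\sum_k s_k-\sum_l r_l\Big)-m .
\]
Under the sole condition $\max_k s_k/\sum_k s_k\to0$, the minimax regret over all estimators and all biases is
\begin{equation}\label{eq:headline}
(1+o(1))\max_{0\le b\le1}\big\{2b\Delta+2b(1-b)^2m\big\}.
\end{equation}

We establish this in three steps. The first is a new estimator, built from half-Cauchy mixtures of James--Stein factors. It satisfies a finite-sample oracle inequality with no restriction on the bias, and it dominates the trial estimator under a weaker condition than the one in Lemma 1 of \citet{rbob}. The second is a matching lower bound, which holds separately near every value of the oracle factor. Both results also cover variance-weighted shrinkage. The third step shows that, under heteroscedasticity, $\bskap_{1+}$ misses \eqref{eq:headline}, by a factor that can be arbitrarily large.

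Section \ref{sec:lit} discusses earlier work and Section \ref{sec:setup} sets out the model. Section \ref{sec:est} constructs the estimator, Section \ref{sec:opt} treats optimality, and Section \ref{sec:conc} records the limits of the results. The longer proofs are in the Appendix.

\section{Related Literature}\label{sec:lit}

Stein shrinkage of an unbiased estimator toward a biased one goes back to \citet{gs}. \citet{rbob} treat unequal variances and weighted loss, and obtain asymptotic optimality by the method of \citet{xkb}.

Finite-sample regret is best understood when all coordinates have one variance $\sigma^2$ and the loss is unweighted. The positive-part James--Stein estimator then has regret at most $2\sigma^2$ \citep{dj}, and \citet{em} computed the corresponding cost under normal priors. \citet{tr} prove the bound $4\sigma^2$ for the minimizer of the unbiased risk estimate. \citet{by} obtain $C\sigma^2$, with an unspecified constant, for any family of ordered linear smoothers.

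For unequal variances the closest result we know is that of \citet{tan}, who considers shrinkage in an arbitrary fixed direction. In the notation above, his inequality (13) and Jensen's inequality bound the regret by $4b\max_k s_k$, where $b$ is the oracle factor. \citet{jing} give finite-sample risk bounds for covariance-aware shrinkage across data sources, and \citet{ghosh} give regret rates for tuning over richer classes. We know of no earlier determination of the minimax regret under heteroscedasticity. By \eqref{eq:headline}, the largest $s_k$ does not in general give even its order.

Several of our tools are borrowed. Risks are computed with the identity of \citet{stein}. Sums of James--Stein factors over nested sets of coordinates appear in \citet{bhatt} and \citet{berger}; our mixture is over a different family. The interlacing roots and the orthogonal vectors attached to them come from the theory of rank-one eigenvalue updates \citep{golub}. Similar sums of roots occur in large-system expansions of pairing models \citep{richardson}. The lower bound uses a weighted form of the van Trees argument \citep{gl}.

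\section{Notation, Assumptions, and Set-Up}\label{sec:setup}

\subsection{Assumptions and Loss Function}

Let $\bstau\in\mathbb R^K$ be the vector of stratum effects, with trial estimate $\htaur$ and observational estimate $\htauo$. We work in the Gaussian model underlying the theory of \citet{rbob}.

\begin{assumption}\label{ass:model}
$\htaur\sim\dnorm(\bstau,\diag(\sigma_{r1}^2,\dots,\sigma_{rK}^2))$ with known positive variances. The vector $\htauo$ is independent of $\htaur$ and has finite second moments.
\end{assumption}

A \emph{configuration} is a value of $\bstau$ together with a law for $\htauo$. The risk of an estimator is $R(\bskap)=E\sum_k d_k(\kappa_k-\tau_k)^2$, for known weights $d_k>0$. The factor $1/K$ in the loss of \citet{rbob} is absorbed into the weights. Write $R_0=R(\htaur)=\sum_k d_k\sigma_{rk}^2$.

\subsection{The Oracle}

Fix a profile $c_1,\dots,c_K\in(0,1]$ and consider the estimators
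\[
\kappa_k(\lambda)=\hat\tau_{rk}-\lambda c_k(\hat\tau_{rk}-\hat\tau_{ok}).
\]
A common factor corresponds to $c\equiv1$, and variance weighting to $c_k=\sigma_{rk}^2/\max_j\sigma_{rj}^2$. Define the known quantities
\begin{gather*}
s_k=c_kd_k\sigma_{rk}^2,\quad u_k=c_ks_k,\quad s_*=\max_k s_k,\quad T=\sum_k s_k,\quad U=\sum_k u_k,\\
\varepsilon=\frac{s_*}{U},\qquad m_j=\frac1T\sum_k c_k^js_k^2\quad(j=0,1,2),\qquad m=m_0 .
\end{gather*}
The number $1/\varepsilon$ is an effective number of strata. Put
\[
Z_k=c_k\sqrt{d_k}\,(\hat\tau_{rk}-\hat\tau_{ok}),\quad y_k=Z_k^2,\quad Q=\sum_k y_k,\quad V=EQ,\quad b=T/V .
\]
Given $\htauo$, the $Z_k$ are independent normals with variances $u_k$, so $V\ge U$. It follows that
\begin{equation}\label{eq:small}
m\le\varepsilon T,\qquad mb\le\varepsilon T,\qquad m_2b^2\le\varepsilon T .
\end{equation}

The risk $R(\bskap(\lambda))=R_0-2\lambda T+\lambda^2V$ is smallest at $\lambda=b$, where it equals $R_0-Tb$. For a common factor, $b\le1$ always. The regret of an estimator is
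\[
\Reg(\bskap)=R(\bskap)-\min_{0\le\lambda\le1}R(\bskap(\lambda)).
\]
Constants in $O(\cdot)$ are absolute.

\section{Proposed Estimator}\label{sec:est}

\subsection{Preliminaries}

We use estimators of the form
\begin{equation}\label{eq:form}
\kappa_k=\hat\tau_{rk}-\ell_k(y)\,c_k(\hat\tau_{rk}-\hat\tau_{ok}).
\end{equation}
Stein's identity, applied conditionally on $\htauo$, gives $R(\bskap)=R_0+E\,\ure(\ell)$, where
\begin{equation}\label{eq:ure}
\ure(\ell)=\sum_k y_k\ell_k^2-2\sum_k s_k\ell_k-4\sum_k s_ky_k\frac{\partial\ell_k}{\partial y_k}.
\end{equation}
This requires $\ell_kZ_k$ to be square integrable and weakly differentiable in $Z$, with integrable derivative.

Fix $y\in(0,\infty)^K$. Write $\ip{\phi}{\phi'}=\sum_k y_k\phi_k\phi'_k$, with norm $\|\cdot\|$, and $\bar\phi=\ip{\phi}{\one}/Q$. For $t>0$ let
\[
p_x(t)=\frac2\pi\frac{x}{x^2+t^2},\qquad A(t)=\sum_k\frac{y_k}{s_k^2+t^2},\qquad B(t)=\sum_k\frac{s_k}{s_k^2+t^2}.
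\]
Thus $p_x$ is the half-Cauchy density with scale $x$. Integrals in $t$ are over $(0,\infty)$. Order the strata so that $s_1\le\dots\le s_K$. Then
\begin{equation}\label{eq:roots}
A(t)=Q\,\frac{\prod_{l=1}^{K-1}(\rho_l^2+t^2)}{\prod_k(s_k^2+t^2)},\qquad
B(t)=T\,\frac{\prod_{l=1}^{K-1}(r_l^2+t^2)}{\prod_k(s_k^2+t^2)}
\end{equation}
with $\rho_l,r_l\in[s_l,s_{l+1}]$, because $\sum_k y_k/(s_k^2-x)$ changes sign between consecutive poles. Define a matrix $H_y$ by
\[
(H_y)_{kj}=\int p_{s_k}(t)\,\pi_j(t)\,dt,\qquad \pi_j(t)=\frac{y_j}{(s_j^2+t^2)A(t)} .
\]
Since $\sum_j\pi_j=1$, we have $H_y\one=\one$. We will need three elementary integrals. For $x,\rho>0$ and $z=x/(x+\rho)$,
\begin{equation}\label{eq:integrals}
\int\frac{\rho\,p_x(t)}{\rho^2+t^2}dt=\frac1{x+\rho},\quad
\int\frac{t^2p_x(t)}{\rho^2+t^2}dt=z,\quad
\int\frac{t^4p_x(t)}{(\rho^2+t^2)^2}dt=\frac{z+z^2}2 .
\end{equation}

The half-Cauchy kernel is chosen because it makes $I-H_y$ an isometry on centered vectors.

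\begin{lemma}[Isometry]\label{lem:iso}
For all $\phi,\phi'\in\mathbb R^K$,
\begin{equation}\label{eq:iso}
\ip{(I-H_y)\phi}{(I-H_y)\phi'}=\ip{\phi}{\phi'}-Q\,\bar\phi\,\bar\phi' .
\end{equation}
Moreover, $\sum_k s_k(H_y)_{kk}=\sum_k s_k-\sum_l\rho_l\le\bar s$.
\end{lemma}

\begin{proof}
By continuity we may take the $s_k$ distinct. Then $s_l<\rho_l<s_{l+1}$ and $\sum_k y_k/(\rho_l^2-s_k^2)=0$. For $1\le l<K$ define
\begin{equation}\label{eq:vw}
v_l=\Big(\frac{\rho_l}{\rho_l^2-s_k^2}\Big)_k,\qquad w_l=\Big(\frac{s_k}{\rho_l^2-s_k^2}\Big)_k .
\end{equation}
The equation for $\rho_l$ gives $\ip{v_l}{\one}=0$ and $\|v_l\|=\|w_l\|$. Partial fractions and the equations for $\rho_l$ and $\rho_j$ give $\ip{v_l}{v_j}=\ip{w_l}{w_j}=0$ for $l\ne j$. In the same way,
\begin{equation}\label{eq:piv}
\sum_j\pi_j(t)\,v_{l,j}=\frac{\rho_l}{\rho_l^2+t^2}.
\end{equation}
By \eqref{eq:integrals}, $(H_yv_l)_k=1/(s_k+\rho_l)$, that is, $(I-H_y)v_l=w_l$. So \eqref{eq:iso} holds on the basis $\one,v_1,\dots,v_{K-1}$.

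Next, by \eqref{eq:roots},
\[
\frac\pi2\sum_k s_kp_{s_k}(t)\pi_k(t)=1+\frac{tA'(t)}{2A(t)}=\sum_k\frac{s_k^2}{s_k^2+t^2}-\sum_l\frac{\rho_l^2}{\rho_l^2+t^2}.
\]
Integration gives the stated equality. Since $\int\log(1+x^2/t^2)\,dt=\pi x$,
\[
\sum_k s_k-\sum_l\rho_l=-\frac1\pi\int\log\Big(\sum_k\frac{y_k}Q\frac{t^2}{s_k^2+t^2}\Big)dt ,
\]
which is at most $\bar s$ by Jensen's inequality.
\end{proof}

The constants in our results come from the case $y=s$. Let $H$ denote $H_y$ in that case, let $S=\diag(s_k)$, and set
\[
\omega=\sum_k s_k-\sum_l r_l,\qquad \Delta=2\omega-m .
\]

\begin{lemma}\label{lem:H}
$H$ is symmetric, $0\preceq H\preceq I$, and
\begin{equation}\label{eq:riccati}
(I-H)S(I-H)=S-ss^\tran/T .
\end{equation}
Also $\omega=\Tr(SH)\ge T/K$, $\Delta=\Tr(SH^2)$, and $0<\Delta\le\omega\le m\le s_*$. We have $\Delta=m$ if and only if all $s_k$ are equal.
\end{lemma}

\begin{proof}
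Here $H_{kj}=\int p_{s_k}p_{s_j}/\sum_i p_{s_i}$. So $H$ is a Gram matrix, and it is stochastic with positive entries. Cauchy--Schwarz gives $H_{kk}\ge1/K$. Lemma \ref{lem:iso} gives \eqref{eq:riccati} and $\omega=\Tr(SH)$. The trace of \eqref{eq:riccati} gives $\Tr(SH^2)=2\omega-m$. Hence $m-\omega=\omega-\Delta=\Tr\{S(H-H^2)\}\ge0$.

Equality forces $H$ to be a projection, and so $H=\one\one^\tran/K$ by Perron's theorem. Then $m=\omega=T/K$, which forces the $s_k$ to be equal. The converse is immediate.
\end{proof}

\subsection{$\kmix$, A Mixture of Shrinkage Factors}

For each $t$, the ratio $B(t)/A(t)$ is a James--Stein factor with reweighted strata. As $t\to\infty$ it becomes $T/Q$, the factor of \citet{rbob}. We let stratum $k$ average these ratios at its own scale:
\[
\ell^0_k=\int p_{s_k}(t)\frac{B(t)}{A(t)}\,dt .
\]
Equivalently $\ell^0=H_y(s/y)$, with the quotient taken componentwise. To allow for the estimation of these factors, we subtract
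\[
h_k=\frac{s_k}Q+2\int\frac{p_{s_k}(t)}{A(t)}\Big(B(t)-\sum_l\frac{r_l}{r_l^2+t^2}\Big)dt .
\]
When all $s_k$ are equal, $\ell_k^0-h_k=(K-3)s_k/Q$.

\begin{lemma}[Pointwise Risk Bound]\label{lem:point}
For every $y\in(0,\infty)^K$, we have $\|h\|\le3\|s\|/Q$ and
\[
\ure(\ell^0-h)\le-\frac{T(T-4\omega)}Q-\frac{3\|s\|^2}{Q^2}.
\]
\end{lemma}

\begin{proof}
By continuity we again take the $s_k$ distinct. For a function $g$, write $\sum^\pm g(x)=\sum_k g(s_k)-\sum_l g(r_l)$. Define vectors $e_t$ and a signed measure $\nu$ on $(0,\infty]$ by
\[
e_{t,k}=\frac{s_k}{(s_k^2+t^2)A(t)},\qquad e_\infty=\frac sQ,\qquad
\nu(dt)=\delta_\infty(dt)+2{\sum}^\pm p_x(t)\,dt .
\]
Then $\ell^0=\frac2\pi\int e_tB(t)\,dt$ and $h=\int e_t\,d\nu$. Also $-\sum_k s_ky_k\,\partial e_{t,k}/\partial y_k=\|e_t\|^2$. Therefore $\ure(\ell^0-h)=D_1+D_2+D_3$, where
\begin{align*}
D_1&=\|\ell^0-s/y\|^2-\|s/y\|^2,\\
D_2&=\frac8\pi\int\|e_t\|^2B(t)\,dt-2\ip{h}{\ell^0-s/y},\\
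D_3&=\|h\|^2-4\int\|e_t\|^2\,d\nu .
\end{align*}
Lemma \ref{lem:iso} gives $D_1=-T^2/Q$.

For the other terms, extend the $w_l$ of \eqref{eq:vw} by $\rho_0=0$ and $w_0=(-1/s_k)_k$. Then $w_0,\dots,w_{K-1}$ is an orthogonal basis. Let $f_l(t)=t^2/(\rho_l^2+t^2)$, with $f_l(\infty)=1$. The identity
\[
\frac{s_k^2}{(s_k^2+t^2)(\rho^2-s_k^2)}=\frac1{\rho^2+t^2}\Big(\frac{\rho^2}{\rho^2-s_k^2}-\frac{t^2}{s_k^2+t^2}\Big)
\]
shows that $\ip{e_t}{w_l}=-f_l(t)$, and this extends to $t=\infty$. Put
\[
X_l={\sum}^\pm\frac x{x+\rho_l},\qquad Y_l={\sum}^\pm\Big(\frac x{x+\rho_l}\Big)^2 .
\]
By \eqref{eq:integrals}, $\int f_l\,d\nu=1+2X_l$ and $\int f_l^2\,d\nu=1+X_l+Y_l$.

To evaluate $D_2$, expand $s/y=(T/Q)\one+\sum_{l\ge1}\alpha_lv_l$. Then $\ell^0-s/y=-\sum_{l\ge1}\alpha_lw_l$, so
\[
\ip{h}{\ell^0-s/y}=\sum_{l\ge1}\alpha_l(1+2X_l).
\]
By \eqref{eq:piv}, the ratio $W=B/A$ equals $T/Q+\sum_{l\ge1}\alpha_l\rho_l/(\rho_l^2+t^2)$. Furthermore,
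\[
\|e_t\|^2B=W\Big(1+\frac{tA'}{2A}\Big)=W\Big(1+\frac{tB'}{2B}\Big)-\frac{tW'}2
=W\,{\sum}^\pm\frac{x^2}{x^2+t^2}-\frac{tW'}2 .
\]
Apply \eqref{eq:integrals} to the first term and integrate the second by parts. This gives
\[
\frac2\pi\int\|e_t\|^2B\,dt=\frac{\omega T}Q+\sum_{l\ge1}\alpha_l\Big(X_l+\frac12\Big).
\]
The terms in $\alpha_l$ cancel, and $D_2=4\omega T/Q$.

For $D_3$, Parseval's identity gives $\sum_{l\ge0}\|w_l\|^{-2}=\|e_\infty\|^2=\|s\|^2/Q^2$, and
\[
\|h\|^2=\sum_{l\ge0}\frac{(1+2X_l)^2}{\|w_l\|^2},\qquad
D_3=\sum_{l\ge0}\frac{-3+4(X_l^2-Y_l)}{\|w_l\|^2}.
\]
Fix $l$ and let $z(x)=x/(x+\rho_l)$. By interlacing, the intervals $[0,z(s_1)]$ and $[z(r_j),z(s_{j+1})]$, $j<K$, lie in $[0,1]$ and do not overlap. Their union has length $X_l$, and the integral of $2z$ over it is $Y_l$. Hence $0\le X_l\le1$ and $Y_l\ge X_l^2$. So $\|h\|^2\le9\|s\|^2/Q^2$ and $D_3\le-3\|s\|^2/Q^2$.
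\end{proof}

Applying Jensen's inequality to Lemma \ref{lem:point} discards the gap $E(1/Q)-1/V$. This gap affects the leading constant, and it depends on which strata carry the bias. A second correction compensates for that dependence. If $\varepsilon\le1/200$, set
\[
\psi=\frac{2T}{Q^2}(I-H_y)(u-60\varepsilon s),
\]
and otherwise set $\psi=0$. We define $\kmix$ by \eqref{eq:form} with
\[
\ell=\begin{cases}\ell^0-h+\psi&\text{if }T\ge4\omega,\\0&\text{if }T<4\omega.\end{cases}
\]
It requires only one-dimensional integrals and does not use the law of $\htauo$. Its regret is governed by
\begin{equation}\label{eq:F}
F(b)=2b\Big\{\Delta+\frac1T\sum_k s_k^2(1-c_kb)^2\Big\}=4\omega b-4m_1b^2+2m_2b^3 .
\end{equation}

\begin{theorem}[$\kmix$ Finite-Sample Risk]\label{thm:upper}
For every $K$, all weights, variances and profiles, and every configuration,
\[
R(\kmix)\le\min_{\lambda\in\mathbb R}R(\bskap(\lambda))+F(b)+800\,\varepsilon mb^2 .
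\]
If $T\ge4\omega$, then $R(\kmix)<R(\htaur)$. For a common factor we also have $\Reg(\kmix)\le4\omega b$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

For a common factor, the dominance condition of \citet{rbob} is $T\ge4s_*$. It implies ours, since $\omega\le m\le s_*$. The vector $s=(1,1,1,1,2)$ satisfies ours and not theirs.

\section{Optimality}\label{sec:opt}

\subsection{The Minimax Regret}

No estimator can improve on $F$ to leading order, even if it is told the approximate value of the oracle factor. Put $a=\{\varepsilon\log(1/\varepsilon)\}^{1/4}$.

\begin{theorem}[Local Lower Bound]\label{thm:lower}
There are absolute constants $\varepsilon_0\in(0,1/200]$ and $C$ with the following property. Suppose $\varepsilon\le\varepsilon_0$ and $\min_k c_k\ge\varepsilon$. For every interval $\mathcal I\subset(0,1]$ of length at least $8a$ and every estimator $\bskap$,
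\[
\sup_{\text{configurations with }b\in\mathcal I}\Reg(\bskap)\ \ge\ \sup_{b\in\mathcal I}F(b)-Cam .
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The condition on the profile holds automatically for a common factor. For variance weighting, it allows variance ratios up to the effective number of strata. Combining the two bounds gives our main result.

\begin{theorem}[Sharp Minimax Regret]\label{thm:main}
Suppose $\varepsilon\le\varepsilon_0$ and $\min_k c_k\ge\varepsilon$. With suprema taken over all configurations, both $\inf_{\bskap}\sup\Reg(\bskap)$ and $\sup\Reg(\kmix)$ equal
\[
\{1+O(a)\}\max_{0\le b\le1}F(b).
\]
\end{theorem}

\begin{proof}
Since $F(1/3)\ge8m/27$, an additive error $O(am)$ suffices. The lower bound is Theorem \ref{thm:lower} with $\mathcal I=(0,1]$. For $b\le1$ the upper bound is Theorem \ref{thm:upper}.

Suppose $b>1$, and let $\tilde F(b)=F(b)+800\varepsilon mb^2$. The best factor in $[0,1]$ is $1$, with risk $R_0-Tb+T(b-1)^2/b$. On $[1,b]$ we have $\tilde F'\le L:=4m+8mb+6m_2b^2$. So
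\[
\Reg(\kmix)\le\tilde F(1)+\big\{(b-1)L-T(b-1)^2/b\big\}.
\]
If $b\ge2$, the term in braces is negative, because $L\le18\varepsilon T$ by \eqref{eq:small}. If $b<2$, then $L\le44m$ and the term is at most $L^2/(2T)=O(\varepsilon m)$.
\end{proof}

For a common factor this is \eqref{eq:headline}. In that case $F(b)-F(1)=2(1-b)\{b(1-b)m-\Delta\}$, so there are two regimes. If $\Delta\ge m/4$, the minimax regret is asymptotic to $2\Delta$, and it is approached as the oracle's weight on the observational study tends to one. If $\Delta<m/4$, the maximum occurs at the interior point $b=\{2-\sqrt{1-3\Delta/m}\}/3$.

\subsection{Comparison with $\bskap_{1+}$}

Let $c\equiv1$. The estimator $\bskap_{1+}$ is \eqref{eq:form} with $\ell_k=\min(1,T/Q)$.

\begin{theorem}[$\bskap_{1+}$ Regret]\label{thm:old}
Fix $b\in(0,1)$. As $\varepsilon\to0$, there are configurations with oracle factor $b$ for which
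\[
\Reg(\bskap_{1+})\ge F(b)+2b(m-\Delta)+4b(1-b)^2(s_*-m)-o(s_*).
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:old}.
\end{proof}

By Lemma \ref{lem:H}, both added terms are positive unless all $s_k$ are equal. We give two examples, with $K\to\infty$.
\begin{itemize}
\item Let half of the $s_k$ equal $1$ and half equal $9$. Then $m=8.2$, $\omega=7$ and $\Delta=5.8$. The minimax regret tends to $11.6$. The worst-case regret of $\bskap_{1+}$ is asymptotically at least $16.4$, and the bound $4s_*$ of Section \ref{sec:lit} is $36$.
\item Let one $s_k$ equal $\sqrt K$ and the rest equal $1$. Then $m\to2$, so the regret of $\kmix$ stays bounded. The worst-case regret of $\bskap_{1+}$ is at least $(16/27-o(1))\sqrt K$.
\end{itemize}

\section{Conclusion}\label{sec:conc}

We have found the asymptotically exact cost of learning how far to shrink a trial toward an observational study. One explicit estimator attains it near every value of the oracle factor, while also dominating the trial estimator.

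The results have three limits. They treat the trial estimates as exactly normal with known variances. The lower bound uses a nonrandom $\htauo$, which Assumption \ref{ass:model} permits and which represents a very large observational study; a known and substantial observational variance could reduce the minimax regret. Finally, Theorem \ref{thm:upper} holds for every $K$, but its sharpness is asymptotic, and we have not optimized the remainder terms.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We first bound some inverse moments.

\begin{lemma}\label{lem:mom}
Let $Z_k\sim\dnorm(\mu_k,u_k)$ be independent, with $u_k\le\sigma$. Put $y_k=Z_k^2$, $Q=\sum_k y_k$, $V=EQ$ and $U=\sum_k u_k$.
\begin{enumerate}
\item[(a)] $E(1/Q)\ge1/V+\Var(Q)/\{V^2(V+6\sigma)\}$. This remains true if a positive constant is added to $Q$ and $V$.
\item[(b)] If $U>10\sigma$ and $1\le j\le4$, then $EQ^{-j}\le(V-10\sigma)^{-j}$ and
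\[
(V+4\sigma)^{-j}Ey_k\le E(y_kQ^{-j})\le(V-10\sigma)^{-j}Ey_k .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\Var Q=\sum_k(2u_k^2+4u_k\mu_k^2)$ and $E(Q-V)^3=\sum_k(8u_k^3+24u_k^2\mu_k^2)\le6\sigma\Var Q$. By Cauchy--Schwarz,
\begin{equation}\label{eq:gap}
V^2\Big(E\frac1Q-\frac1V\Big)=E\frac{(Q-V)^2}Q\ge\frac{(\Var Q)^2}{E\{Q(Q-V)^2\}}\ge\frac{\Var Q}{V+6\sigma}.
\end{equation}

(b) Let $|\mu|^2=\sum_k\mu_k^2$. By concavity of the logarithm,
\[
Ee^{-xQ}=\prod_k\frac{e^{-x\mu_k^2/(1+2xu_k)}}{\sqrt{1+2xu_k}}\le(1+2x\sigma)^{-U/(2\sigma)}e^{-x|\mu|^2/(1+2x\sigma)} .
\]
Insert this in $\Gamma(j)EQ^{-j}=\int_0^\infty x^{j-1}Ee^{-xQ}dx$ and substitute $v=x/(1+2x\sigma)$:
\begin{align*}
\Gamma(j)EQ^{-j}&\le\int_0^{1/(2\sigma)}v^{j-1}(1-2\sigma v)^{U/(2\sigma)-j-1}e^{-v|\mu|^2}dv\\
&\le\int_0^\infty v^{j-1}e^{-v(V-10\sigma)}dv .
\end{align*}
This is the first claim. Since $E(Q^{-j}\mid y_k)$ decreases in $y_k$, we have $E(y_kQ^{-j})\le Ey_k\,EQ^{-j}$. Under the law tilted by $y_k/Ey_k$, the mean of $Q$ is $V+\Var(y_k)/Ey_k\le V+4\sigma$. Jensen's inequality under that law gives the lower bound.
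\end{proof}

We now prove the theorem. Suppose $T\ge4\omega$, so that $K\ge4$ by Lemma \ref{lem:H}. As functions of $Z$, the terms $(\ell_k^0-h_k)Z_k$ and $\psi_kZ_k$ are smooth away from the origin, because $A(t)\ge Q/(s_*^2+t^2)$. They are homogeneous of degrees $-1$ and $-3$, and the second is present only if $K\ge200$. Hence \eqref{eq:ure} applies.

\paragraph{The case $\varepsilon>1/200$.}
If $T\ge4\omega$, Lemma \ref{lem:point} and Jensen's inequality give $R(\kmix)<R_0-(T-4\omega)b$. If $T<4\omega$, the same inequality holds because $\kmix=\htaur$. All claims follow, since $4\omega b\le F(b)+4mb^2\le F(b)+800\varepsilon mb^2$.

\paragraph{The case $\varepsilon\le1/200$.}
Now $T\ge200s_*>4\omega$. Write $\gamma=2T/Q^2$ and $\phi=u-60\varepsilon s$, so that $\psi=\gamma(I-H_y)\phi$. We have $|\phi_k|\le s_k$ and $\phi_k-\phi_j\le s_*$ for all $k,j$. From \eqref{eq:ure},
\[
\ure(\ell)-\ure(\ell^0-h)=2\ip{\psi}{\ell^0-s/y}+\big(\|\psi\|^2-2\ip{\psi}{h}\big)-4\sum_k s_ky_k\frac{\partial\psi_k}{\partial y_k}.
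\]
By \eqref{eq:iso}, the first term equals $2\gamma T(\bar\phi-m_1+60\varepsilon m)$, and $\|\psi\|\le\gamma\|s\|$. By Lemma \ref{lem:point} and $\|s\|^2\le s_*Q\bar s$, the second term is at most
\[
\gamma^2\|s\|^2+\frac{6\gamma\|s\|^2}Q\le\frac{3\|s\|^2}{Q^2}+4\gamma^2s_*Q\bar s .
\]
The third term equals
\[
\frac8Q\ip{s}{\psi}+4\gamma\sum_k s_k\int p_{s_k}\pi_k\Big(\phi_k-\sum_j\pi_j\phi_j\Big)dt .
\]
By Cauchy--Schwarz and Lemma \ref{lem:iso}, this is at most $8\gamma s_*\bar s+4\gamma s_*\bar s$. Adding these bounds to Lemma \ref{lem:point}, and using $s_*/T\le\varepsilon$, gives
\begin{equation}\label{eq:full}
\ure(\ell)\le-\frac{T(T-4\omega)}Q+\frac{4T^2}{Q^2}\Big(\bar u-54\varepsilon\bar s+\frac{4s_*\bar s}Q-m_1+60\varepsilon m\Big).
\end{equation}

Suppose for now that $\htauo$ is nonrandom. Let $V_u=\sum_k u_kEy_k$ and $V_s=\sum_k s_kEy_k\ge V_u$. Apply Lemma \ref{lem:mom}(b) with $\sigma=s_*\le\varepsilon V$, and use $EQ^{-2}\ge V^{-2}$. The second term of \eqref{eq:full} has expectation at most
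\[
\frac{4T^2}{V^3}\Big\{\frac{V_u}{(1-10\varepsilon)^3}-\frac{54\varepsilon V_s}{(1+4\varepsilon)^3}+\frac{4\varepsilon V_s}{(1-10\varepsilon)^4}\Big\}-4m_1b^2+270\varepsilon mb^2 .
\]
For $\varepsilon\le1/200$, the expression in braces is at most
\[
(1+34\varepsilon)V_u-50\varepsilon V_s+5\varepsilon V_s\le(1-10\varepsilon)V_u .
\]
On the other hand, $\Var Q=4V_u-2Tm_2$ and $(1-4\varepsilon)/(1+6\varepsilon)\ge1-10\varepsilon$. So Lemma \ref{lem:mom}(a) gives
\[
T(T-4\omega)E\frac1Q\ge(T-4\omega)b+\frac{4T^2}{V^3}(1-10\varepsilon)V_u-2m_2b^3 .
\]
The terms in $V_u$ cancel, leaving
\begin{equation}\label{eq:final}
R(\kmix)-R_0\le-(T-4\omega)b-4m_1b^2+2m_2b^3+270\varepsilon mb^2 .
\end{equation}

Regard the right side as a function $g(V)$ on $[U,\infty)$, through $b=T/V$. By \eqref{eq:small},
\[
\frac{g(V)}{Tb}\le-1+6\varepsilon+270\varepsilon^2<0,\qquad
\frac{V^2g''(V)}{Tb}\le-2+32\varepsilon+1620\varepsilon^2<0 .
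\]
Since $g$ is concave, conditioning on $\htauo$ and applying Jensen's inequality extends \eqref{eq:final} to every configuration. This proves the oracle inequality, and $g<0$ proves dominance. For a common factor, $m_1=m_2=m$ and $b\le1$. The last three terms of \eqref{eq:final} then have a negative sum, so $\Reg(\kmix)\le4\omega b$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We take $\varepsilon_0$ sufficiently small throughout. The proof needs the diagonal of $H$ to be small on average.

\begin{lemma}\label{lem:diag}
$\sum_k s_kH_{kk}^2\le5a^4m$ and $\sum_k s_kH_{kk}^{3/2}\le\sqrt5\,a^2m$.
\end{lemma}

\begin{proof}
Take $y=s$ and let $\delta=s_*/T\le\varepsilon$. By Jensen's inequality, $B(t)\ge\sum_k s_k/(s_k+t)^2\ge T/(m+t)^2$. Also $(m+t)^2\le(1+m^2/s_k^2)(s_k^2+t^2)$. Hence $H_{kk}\le\sup_t\pi_k(t)\le\delta+\delta m/s_k$. Since $H_{kk}\le1$, we obtain $s_kH_{kk}\le\delta s_k+\min(s_k,\delta m)$.

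Because $\sum_k\pi_k=1$,
\[
\sum_k H_{kk}\min(s_k,\delta m)\le\int\min\Big(1,\frac{\delta m}t,\frac{\delta ms_*}{t^2}\Big)dt=\delta m\Big(2+\log\frac Tm\Big).
\]
As $T/m\le\delta^{-2}$ and $\omega\le m$, it follows that $\sum_k s_kH_{kk}^2\le\delta m\{3+2\log(1/\delta)\}$. This bound increases with $\delta$, so it is at most $5a^4m$. The second claim follows by Cauchy--Schwarz.
\end{proof}

\paragraph{The prior.}
Since $|F'|\le18m$ on $[0,1]$, we can choose $b_0$ with $(b_0-4a,b_0+4a)\subset\mathcal I$ and $F(b_0)\ge\sup_{\mathcal I}F-O(am)$. Take $\htauo=0$. Then $Z_k\sim\dnorm(\mu_k,u_k)$, where $\mu_k=c_k\sqrt{d_k}\,\tau_k$, and $V=U+\sum_k\mu_k^2$.

Let $J=(1-a)H$ and $\Omega=2J(I-J)^{-1}$. Comparing eigenvalues shows that
\begin{equation}\label{eq:Omega}
\Omega\preceq2H/a,\qquad(I-H)\Omega(I-H)\preceq2(H-H^2).
\end{equation}
Let $\chi$ be the projection of $\mathbb R$ onto $[-a,a]$. Draw
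\[
\vartheta\sim\dnorm(0,\Omega),\qquad\beta_k=b_0\{1+\chi(\vartheta_k)\},\qquad
\mu_k\mid\vartheta\sim\dnorm\Big(0,\frac{s_k(1-c_k\beta_k)}{\beta_k}\Big),
\]
with the $\mu_k$ conditionally independent. This is well defined because $0<\beta_k<1$. Given $\vartheta$, we may write $Z_k=G_k\sqrt{s_k/\beta_k}$ with independent standard normals $G_k$. Put $\bar V=E(V\mid\vartheta)=\sum_k s_k/\beta_k$. From here on, expectations include the prior.

Any estimator can be written almost surely as $\kappa_k=(1-c_k\ell_k)\hat\tau_{rk}$, with $\ell$ a function of $Z$. Suppose its average risk is finite. Given $(Z,\vartheta)$, the variable $\mu_k$ has mean $(1-c_k\beta_k)Z_k$ and variance $u_k(1-c_k\beta_k)$. So the excess risk $\mathcal E=R(\bskap)-R_0+T^2/V$ satisfies $E\mathcal E=L_1-L_2+L_3$, where
\begin{gather*}
L_1=E\sum_k y_k(\ell_k-\beta_k)^2,\qquad L_2=E\Big(\sum_k s_k\beta_k-\frac{T^2}{\bar V}\Big),\\
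L_3=T^2E\Big(\frac1V-\frac1{\bar V}\Big).
\end{gather*}

\paragraph{The term $L_1$.}
Put
\[
n_k=\frac{\chi'(\vartheta_k)}{1+\chi(\vartheta_k)},\qquad x_k=n_k(1-G_k^2),\qquad\eta=(I-J)\vartheta,\qquad\zeta=Jx-\eta .
\]
Let $q(z\mid\vartheta)$ be the conditional density of $Z$. Then $\partial\log q/\partial\vartheta_j=x_j/2$ almost everywhere, and $E\eta\vartheta^\tran=2J$. For fixed $z$, apply Gaussian integration by parts to the product of $\eta_k$ and the bounded Lipschitz function $\vartheta\mapsto(\ell_k(z)-\beta_k)q(z\mid\vartheta)$. Multiplying by $z_k^2$ and integrating over $z$ yields
\[
E\{y_k(\ell_k-\beta_k)\zeta_k\}=2J_{kk}b_0E\{y_k\chi'(\vartheta_k)\}=2s_kJ_{kk}En_k .
\]
Expanding $E\sum_k y_k(\ell_k-\beta_k-b_0\zeta_k)^2\ge0$ therefore gives
\begin{equation}\label{eq:vt}
L_1\ge4b_0\sum_k s_kJ_{kk}En_k-\frac{b_0}{1-a}\sum_k s_kE(G_k^2\zeta_k^2).
\end{equation}

Chebyshev's inequality and \eqref{eq:Omega} give $En_k\ge1-a-2H_{kk}/a^3$. Since $EG_k^2(1-G_k^2)=-2$ and $EG_k^2(1-G_k^2)^2=10$,
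\[
E(G_k^2\zeta_k^2\mid\vartheta)=\eta_k^2+2\sum_jJ_{kj}^2n_j^2+4\eta_kJ_{kk}n_k+8J_{kk}^2n_k^2 .
\]
We have $E\eta_k^2=2(J-J^2)_{kk}$ and $0\le n_j\le1/(1-a)$. Hence
\[
E(G_k^2\zeta_k^2)\le(1-a)^{-2}\big(2H_{kk}+14H_{kk}^{3/2}\big).
\]
Inserting these bounds in \eqref{eq:vt} and using Lemma \ref{lem:diag}, we find
\[
L_1\ge2b_0\omega-O(am).
\]

\paragraph{The term $L_2$.}
Let $\vartheta_0=\sum_k s_k\vartheta_k/T$. Then
\[
\sum_k s_k\beta_k-\frac{T^2}{\bar V}=\min_z\sum_k\frac{s_k(\beta_k-z)^2}{\beta_k}\le\frac{b_0}{1-a}\sum_k s_k(\vartheta_k-\vartheta_0)^2,
\]
by taking $z=b_0\{1+\chi(\vartheta_0)\}$ and using that $\chi$ is $1$-Lipschitz. By \eqref{eq:riccati}, the last sum is $\vartheta^\tran(I-H)S(I-H)\vartheta$. So \eqref{eq:Omega} and Lemma \ref{lem:H} give
\[
L_2\le2b_0(\omega-\Delta)+O(am).
\]

\paragraph{The term $L_3$.}
Let $N=T/s_*\ge1/\varepsilon$. Given $\vartheta$, each $\mu_k$ has variance at most $2\bar V/N$. Also, $T/\bar V$ and every $\beta_k$ lie in $[b_0(1-a),b_0(1+a)]$. Lemma \ref{lem:mom}(a), applied conditionally to $V$, gives
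\[
L_3\ge E\,\frac{2T^2\sum_k s_k^2(1-c_k\beta_k)^2/\beta_k^2}{\bar V^3(1+12\varepsilon)}
\ge\frac{2b_0}T\sum_k s_k^2(1-c_kb_0)^2-O(am).
\]
Combining the three terms with \eqref{eq:F},
\begin{equation}\label{eq:bayes}
E\mathcal E\ge F(b_0)-O(am).
\end{equation}

\paragraph{Localization.}
Let $\mathcal A$ be the event $|V-\bar V|\le a\bar V$. We have $a\ge N^{-1/4}$. Bernstein's inequality for weighted chi-squares gives, for an absolute $C_0>0$,
\[
P(\mathcal A^c)\le2e^{-a^2N/C_0}\le2e^{-\sqrt N/C_0}.
\]
On $\mathcal A$ we have $|T/V-b_0|\le3a$, so $b\in\mathcal I$ and $\mathcal E=\Reg(\bskap)$. On $\mathcal A$ we also have $V\le T/a$. Since $c_k\ge\varepsilon$ and $T\le N^2m$, this implies
\[
\sum_k d_k\tau_k^2\le M:=\frac T{a\varepsilon^2}\le N^5m .
\]

Given any estimator, project it, in the norm of the loss, onto the ellipsoid $\sum_k d_k\tau_k^2\le M$. This does not increase its risk on $\mathcal A$, so it is enough to treat the projected estimator. For that estimator, $\mathcal E\le R(\bskap)\le2M+2\sum_k d_k\tau_k^2$, and \eqref{eq:bayes} applies. Conditional normality and $\bar V\le T/a$ give $E(\sum_k d_k\tau_k^2)^2\le3M^2$. By Cauchy--Schwarz,
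\[
E(\mathcal E\,1_{\mathcal A^c})\le6M\,P(\mathcal A^c)^{1/2}=O(m/N)=O(am).
\]
Thus $E\{\Reg(\bskap)1_{\mathcal A}\}\ge F(b_0)-O(am)$. Since $F(b_0)\ge0$ and $1/2\le P(\mathcal A)\le1$, the supremum of the regret on $\mathcal A$ is at least $F(b_0)-O(am)$. \qed

\section{Proof of Theorem \ref{thm:old}}\label{app:old}

Take $\htauo=0$. Let $\bstau$ vanish except in one stratum with $s_k=s_*$, where $d_k\tau_k^2=T(1-b)/b$. Then $V=T/b$, and
\[
V_s:=\sum_k s_kEy_k=Tm+\frac{s_*T(1-b)}b,\qquad\Var Q=4V_s-2Tm\le4s_*V .
\]
For $\ell_k=\min(1,T/Q)$, formula \eqref{eq:ure} gives $-T^2/Q+4T\bar s/Q$ when $Q>T$. When $Q<T$ it gives $Q-2T\ge-T^2/Q$. Therefore
\[
\Reg(\bskap_{1+})\ge4TE\frac{\bar s}Q-T^2\Big(E\frac1Q-\frac1V\Big)-4Ts_*E\frac{1_{\{Q<T\}}}Q .
\]

By Lemma \ref{lem:mom}(b), the first term is $4TV_s/V^2+o(s_*)$. Chebyshev's inequality gives $P(Q<T)\to0$, so the last term is $o(s_*)$ by Cauchy--Schwarz and Lemma \ref{lem:mom}(b).

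For the middle term, use the equality in \eqref{eq:gap} together with
\[
E\frac{(Q-V)^2}Q=\frac{\Var Q}V-\frac1VE\frac{(Q-V)^3}Q .
\]
A quadratic polynomial in Gaussian variables satisfies $E(Q-V)^6=O\{(\Var Q)^3\}$. By Cauchy--Schwarz and Lemma \ref{lem:mom}(b), the right side is then $\{1+O(\sqrt\varepsilon)\}\Var(Q)/V$. Altogether,
\begin{align*}
\Reg(\bskap_{1+})&\ge\frac{4TV_s}{V^2}-\frac{T^2(4V_s-2Tm)}{V^3}-o(s_*)\\
&=(4b^2-2b^3)m+4b(1-b)^2s_*-o(s_*).
\end{align*}
Since $F(b)=2b\Delta+2b(1-b)^2m$, this is the stated bound. \qed

\end{document}
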